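\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Block step sizes in the stochastic heavy-ball method]{The stochastic heavy-ball method with a convex penalty can diverge at block step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jin and Liu analyzed a stochastic heavy-ball method for linear systems $A_ix=y_i$, $i=1,\dots,p$. They allow step sizes of order $1/\|A_i\|^2$ for a quadratic penalty, but only of order $1/\|A\|^2$, with $A$ the full operator, for a general strongly convex penalty. We show that this loss, up to a factor $p$, is unavoidable under independent sampling. For $0<\mu_0<1$ and $p>1+6/\mu_0$ we construct non-compact operators on $\ell^2$ for which the step sizes $\mu_0/\|A_i\|^2$ give almost surely unbounded iterates, for suitable exact data, once a nonnegativity constraint or an arbitrarily weak quadratic penalty on the negative part is added. Under random reshuffling, by contrast, step sizes of order $1/\|A_i\|^2$ give a regularization method for every strongly convex penalty, with an error bound, depending on $p$, under the benchmark source condition.
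\end{abstract}

\maketitle

\section{\bf Introduction}

We are concerned with the stable solution of a linear system
\begin{align}\label{sys}
A_ix=y_i,\quad i=1,\dots,p,
\end{align}
in which the bounded operators $A_i$ map a real Banach space $X$ into real Hilbert spaces $Y_i$. Put $Y:=Y_1\times\dots\times Y_p$, $Ax:=(A_1x,\dots,A_px)$ and $y:=(y_1,\dots,y_p)$. The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$. Prior information, such as nonnegativity, is encoded in a proper, lower semi-continuous penalty $\R:X\to(-\infty,\infty]$ which is $\mu$-strongly convex:
$$
\R(t\bar x+(1-t)x)+\mu t(1-t)\|\bar x-x\|^2\le t\R(\bar x)+(1-t)\R(x),\quad 0<t<1 .
$$
We assume that \eqref{sys} has a solution at which $\R$ is finite, and we seek the solution $x^\dag$ that minimizes $\R$. In terms of the convex conjugate $\R^*$, the benchmark source condition reads
\begin{align}\label{SC}
x^\dag=\nabla\R^*(A^*\la^\dag)\quad\mbox{for some }\la^\dag\in Y .
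\end{align}

Building on Polyak's heavy-ball method \cite{P1964} and on the parameter choices of \cite{GFJ2015,SGD2021}, Jin and Liu \cite{JL2024} studied the iteration
\begin{align}\label{SHB}
\begin{split}
x_n^\delta&=\nabla\R^*(\xi_n^\delta),\\
\xi_{n+1}^\delta&=\xi_n^\delta-\frac{\eta_{i_n}}{n+2}A_{i_n}^*(A_{i_n}x_n^\delta-y_{i_n}^\delta)+\frac{n}{n+2}(\xi_n^\delta-\xi_{n-1}^\delta)
\end{split}
\end{align}
with independent, uniformly distributed indices $i_n$. Under \eqref{SC} and an {\it a priori} stopping rule they obtained a mean square error $O(\delta)$ in two situations:
\begin{itemize}
\item $X$ is a Hilbert space, $\R=\frac12\|\cdot\|^2$ and $\eta_i<1/\|A_i\|^2$ \cite[Theorem 2.5]{JL2024};
\item $\R$ is general and $\eta_i<2\mu/\|A\|^2$ \cite[Theorem 3.2]{JL2024}.
\end{itemize}
We call step sizes of order $1/\|A_i\|^2$ \emph{block step sizes}. They can be $p$ times larger than $1/\|A\|^2$, and this is a main reason for treating one equation at a time. We ask whether the full operator norm is really needed in the second result.

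There are good reasons to expect that it is not. Block step sizes are admissible with momentum if the penalty is quadratic, and for general penalties if there is no momentum \cite{JLZ2023}. They are also used in \eqref{SHB}, together with a discrepancy test, in the entropy experiment of \cite{JL2024}. The recent method of Gu and Jin \cite{GJ2026} combines convex penalties with momentum, but it selects its coefficients adaptively so that a Bregman distance decreases, and its theory does not cover \eqref{SHB}.

We prove that the full norm is needed. It suffices to take $X=\ell^2$ and
\begin{align}\label{Rg}
\R_\gamma(x):=\frac12\|x\|^2+\frac\gamma2\|x_-\|^2,\qquad 0\le\gamma\le\infty,
\end{align}
where $x_-$ is the componentwise negative part and $\gamma=\infty$ stands for the constraint $x\ge0$. These penalties have $2\mu=1$. Given $0<\mu_0<1$ and $p>1+6/\mu_0$, we construct one family of non-compact operators for which the step sizes $\mu_0/\|A_i\|^2$, which are safe for $\gamma=0$, produce almost surely unbounded iterates for \emph{every} $\gamma>0$. This happens for exact data, depending on $\gamma$, that satisfy \eqref{SC}. The construction is sharp as $p\to\infty$. For exact data satisfying \eqref{SC}, the condition $\eta_i<6\mu/\|A\|^2$ implies mean square convergence, and the constant $6$ cannot be increased, however small the numbers $\eta_i\|A_i\|^2/\mu$ are required to be. We then show that random reshuffling of the equations makes $\eta_i\le2\mu/\|A_i\|^2$ admissible for every $\R$.

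The mechanism of divergence is as follows. On the time scale $\sqrt n$, the dual iterates follow a Hamiltonian system with weak friction. Sampling injects energy at a rate proportional to the squared residual. This rate is large when fast modes are excited, but the injected energy goes to slow modes. For a quadratic penalty it stays there. A non-quadratic penalty generates higher harmonics, which can carry the energy back to the fast modes and close a feedback loop.

It is known that the deterministic heavy-ball method with constant parameters tuned for quadratics can cycle on other strongly convex functions \cite{GTD2023,LRP2016}, and that sampling can destabilize Nesterov's method on quadratic finite sums \cite{AR2020}. In our example the divergence disappears if either the nonlinearity or the independent sampling is removed. The transfer of energy to a continuous spectrum through higher harmonics is the radiation damping of Soffer and Weinstein \cite{SW1999} and of Komech and Komech \cite{KK2007}. We borrow this idea and prove the estimate we need directly. The study of the logarithm of the energy goes back to Khasminskii \cite{K2012}.

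Section \ref{sect2} contains the construction, the proof of divergence and the upper bound showing its sharpness. Section \ref{sect3} treats random reshuffling, and Section \ref{sect4} records what remains open.

\section{\bf Divergence analysis}\label{sect2}

The method under study is \cite[Algorithm 2]{JL2024}.

\begin{algorithm}\label{alg1}
Fix $\eta_1,\dots,\eta_p>0$ and start from $\xi_{-1}^\delta=\xi_0^\delta=0$. For $n\ge0$, draw $i_n$ uniformly from $\{1,\dots,p\}$, independently of the past, and apply \eqref{SHB}.
\end{algorithm}

We drop the superscript $\delta$ for exact data and write $\F_n$ for the $\sigma$-algebra generated by $i_0,\dots,i_{n-1}$. Let $\Pi_i$ be the orthogonal projection of $Y$ onto its $i$th factor. Then $\xi_n^\delta=A^*\la_n^\delta$, where $\la_{-1}^\delta=\la_0^\delta=0$ and
\begin{align}\label{dual}
(n+2)(\la_{n+1}^\delta-\la_n^\delta)=n(\la_n^\delta-\la_{n-1}^\delta)-\eta_{i_n}\Pi_{i_n}(Ax_n^\delta-y^\delta).
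\end{align}
For $0<\gamma\le\infty$ put $\sigma_\gamma:=\frac12\big(1+\frac1{1+\gamma}\big)\in[\frac12,1)$. Our main result is the following.

\begin{theorem}\label{main}
Let $p\ge2$ and $0<\ep<1$. There exist separable Hilbert spaces $Y_i$, bounded linear operators $A_i:\ell^2\to Y_i$ with
$$
\|A\|=1,\qquad \|A_1\|^2=\dots=\|A_p\|^2\le\frac{1+\ep}{p},
$$
and $\la^\dag\in Y$ with the following property. Let $0<\gamma\le\infty$ and $\eta>0$. Put $x^\dag:=\nabla\R_\gamma^*(A^*\la^\dag)$, and run Algorithm \ref{alg1} with $\R=\R_\gamma$, $\eta_i=\eta$ and the exact data $y:=Ax^\dag$. Then, for every
$$
r<r_*:=\frac12\left((1-\ep)\Big(1-\frac1p\Big)\sigma_\gamma\eta-3\right),
$$
we have
$$
\limsup_{n\to\infty}\frac{\|x_n-x^\dag\|^2}{n^r}=\infty\ \mbox{ almost surely},\qquad
\limsup_{n\to\infty}\frac{\EE[\|x_n-x^\dag\|^2]}{n^r}=\infty .
$$
\end{theorem}

Since $A^*\la^\dag\in\partial\R_\gamma(x^\dag)$, this $x^\dag$ is the $\R_\gamma$-minimizing solution of \eqref{sys}.

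\subsection{\bf Energy transfer estimate}

Choose an integer $m$ so large that $\omega:=1/(2m+1)$ satisfies $4\omega\le\ep$ and $p\omega^2\le\ep$. The interval $J:=(1-2\omega,1)$ contains exactly one integer multiple of $2\omega$, namely $2m\omega$. Fix $b\in C_c^\infty(J)$ with $0\le b\le1$ and $b(2m\omega)=1$. We write $\nu$ for the variable in $J$ and for multiplication by it.

Let $Z:=\ell^2(\mathbb N;L^2(J))$ and $Y_i:=Z$ for all $i$. Let $P$ be the orthogonal projection of $Y=Z^p$ onto the diagonal, and let $P^\perp:=I-P$. Since $P$ averages the $p$ components,
\begin{align}\label{proj}
P\Pi_iP=\frac1pP,\qquad \Pi_iP\Pi_i=\frac1p\Pi_i .
\end{align}
We identify $p^{-1/2}(f,\dots,f)$ with $f\in Z$, and we identify the range of $P^\perp$ with $\ell^2$ through any orthonormal basis. Thus every $w\in Y$ is a pair $(a,f)$ with $a=(a_j)\in\ell^2$ and $f=(f_j)\in Z$. The $a_j$ will be the slow modes and the $f_j$ the fast ones. Define $S:Y\to Y$ and $T:Y\to\ell^2$ by
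$$
Sw:=(\omega^2a,\nu^2f),\qquad (Tw)_j:=a_j+\ip{b,f_j}.
$$
Then $S\ge\omega^2I$, $\|S\|=1$ and $\|T\|^2\le2$. For $0<g\le\omega^2/4$ put
$$
V(w):=\frac12\ip{Sw,w}+\frac g2\ip{Tw,|Tw|},\qquad\mbox{so that}\quad \nabla V(w)=Sw+gT^*|Tw|,
$$
where the absolute value is taken componentwise. The map $\nabla V-S$ is $2g$-Lipschitz, and
\begin{align}\label{Vb}
\frac{\omega^2}{4}\|w\|^2\le V(w)\le\|w\|^2,\qquad \ip{w,\nabla V(w)}=2V(w).
\end{align}
For $z=(w,v)\in Y\times Y$ consider the Hamiltonian system
\begin{align}\label{ham}
\dot z=H(z):=(v,-\nabla V(w)).
\end{align}
As $H$ is Lipschitz, \eqref{ham} has a global flow $\varphi_t$. It conserves the energy $E(z):=\frac12\|v\|^2+V(w)$, which is comparable to $\|z\|^2$. The energy in the slow modes and in the coupling is measured by
$$
L(z):=\|P^\perp w\|^2+\|P^\perp v\|^2+\|Tw\|^2 .
$$

\begin{lemma}\label{rad}
There are $g_0\in(0,\omega^2/4]$ and $C>0$, depending only on $\omega$ and $b$, such that for $0<g\le g_0$ and all $z\in Y\times Y$,
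$$
\int_0^\infty L(\varphi_tz)\,dt\le Cg^{-2}E(z).
$$
\end{lemma}

\begin{proof}
System \eqref{ham} splits into independent systems for the pairs $(a_j,f_j)$. Omitting $j$, each of them reads
$$
\ddot a+\omega^2a=-g|s|,\qquad \ddot f+\nu^2f=-g|s|b,\qquad s:=a+\ip{b,f}.
$$
Its energy $\mathcal E$ is conserved, and $a^2+\dot a^2+\|f\|^2+\|\dot f\|^2\le C\mathcal E$ by \eqref{Vb}. These energies add up to $E(z)$, so it suffices to treat one pair. In this proof, constants depend only on $\omega$ and $b$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$.

Fix $\tau>0$, let $\mathbf 1$ be the indicator function of $[0,\tau]$, and put
$$
F:=|s|\mathbf 1,\qquad \alpha:=e^{-\ii\omega t}(a-\ii\dot a/\omega)\mathbf 1,\qquad \psi:=e^{-\ii\nu t}(f-\ii\dot f/\nu).
$$
Then $a\mathbf 1=\re(e^{\ii\omega t}\alpha)$ and $f=\re(e^{\ii\nu t}\psi)$, and on $(0,\tau)$ we have
\begin{align}\label{amp}
\dot\alpha=\ii g\omega^{-1}e^{-\ii\omega t}F,\qquad \dot\psi=\ii g\nu^{-1}b\,e^{-\ii\nu t}F .
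\end{align}
We draw three consequences. First, $\psi(\tau)-\psi(0)=\ii g\nu^{-1}b\hat F$, where $\hat F(\nu):=\int e^{-\ii\nu t}F(t)\,dt$. If $\chi$ is the Schwartz function with $\hat\chi=b$, Plancherel's theorem gives
\begin{align}\label{r1}
\|\chi*F\|_2\le Cg^{-1}\sqrt{\mathcal E}.
\end{align}
Second, for $0\le t\le\tau$,
$$
s(t)-a(t)=\re\int_Je^{\ii\nu t}b\,\psi(0)\,d\nu-g\int_0^tk(t-u)F(u)\,du,
$$
where $k(t):=\int_J\nu^{-1}b^2\sin(\nu t)\,d\nu$ is a Schwartz function. By Plancherel's theorem and Young's inequality,
\begin{align}\label{r2}
\|(s-a)\mathbf 1\|_2\le C\big(\sqrt{\mathcal E}+g\|F\|_2\big).
\end{align}
Third, for every $u\in\mathbb R$,
\begin{align}\label{r3}
\|\alpha(\cdot-u)-\alpha\|_2\le C\big(|u|\,g\|F\|_2+\sqrt{|u|\,\mathcal E}\big).
\end{align}
Here we use \eqref{amp} where both $t$ and $t-u$ lie in $[0,\tau]$. Where only one of them does, which is on a set of measure at most $2|u|$, we use $|\alpha|^2\le C\mathcal E$.

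Now we use the nonlinearity. The Fourier series
$$
|\cos\theta|=\sum_{l\in\mathbb Z}\beta_le^{2\ii l\theta},\qquad \beta_l=\frac{2(-1)^{l+1}}{\pi(4l^2-1)},
$$
converges absolutely and has $\beta_m\ne0$. Since $\hat\chi(2l\omega)$ equals $1$ for $l=m$ and $0$ otherwise,
$$
\left|\int_{\mathbb R}\chi(u)\,\big|\re\big(e^{\ii\omega(t-u)}\alpha(t)\big)\big|\,du\right|=|\beta_m|\,|\alpha(t)|
\quad\mbox{for all }t\in\mathbb R .
$$
Replacing $\alpha(t)$ by $\alpha(t-u)$ turns this integral into $\chi*(|a|\mathbf 1)(t)$. Minkowski's inequality therefore yields
$$
|\beta_m|\,\|\alpha\|_2\le\|\chi*F\|_2+\|\chi\|_{L^1}\|(s-a)\mathbf 1\|_2+\int_{\mathbb R}|\chi(u)|\,\|\alpha(\cdot-u)-\alpha\|_2\,du .
$$
Also $\|F\|_2\le\|\alpha\|_2+\|(s-a)\mathbf 1\|_2$. Inserting \eqref{r1}--\eqref{r3}, we obtain
$$
\|\alpha\|_2+\|F\|_2\le C_1\big(g^{-1}\sqrt{\mathcal E}+g\|F\|_2\big)
$$
with $C_1$ independent of $g$ and $\tau$. For $g\le g_0:=\min\{\omega^2/4,1/(2C_1)\}$ the last term can be absorbed on the left. Since $a^2+\dot a^2+s^2\le|\alpha|^2+F^2$ on $[0,\tau]$, the assertion follows by letting $\tau\to\infty$.
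\end{proof}

For a function $\Phi$ on $(Y\times Y)\setminus\{0\}$ we write $[\Phi]_\tau(z):=\tau^{-1}\int_0^\tau\Phi(\varphi_tz)\,dt$.

\begin{lemma}\label{means}
Let $0<g\le g_0$. As $\tau\to\infty$, uniformly in $z\ne0$,
$$
[L/E]_\tau\to0,\qquad \big[\|v\|^2/E\big]_\tau\to1,\qquad \big[\|\nabla V\|^2/E\big]_\tau\ge(1-2\omega)^2-o(1).
$$
\end{lemma}

\begin{proof}
The first statement follows from Lemma \ref{rad}. By \eqref{Vb},
$$
\frac{d}{dt}\ip{w,v}=\|v\|^2-2V=2\|v\|^2-2E=2E-4V .
$$
Since $|\ip{w,v}|\le CE$, the averages of both $\|v\|^2/E$ and $2V/E$ are $1+O(1/\tau)$. Finally, $\|\nu f\|^2\ge2V-L$ and $L\le CE$, so
$$
\|\nabla V(w)\|^2\ge\|\nu^2f\|^2-C\sqrt{EL}\ge(1-2\omega)^2\,2V(w)-C'\sqrt{EL}.
$$
The average of $\sqrt{L/E}$ tends to zero by Jensen's inequality.
\end{proof}

\subsection{\bf Construction of the operators}

Let $g_0$ be as in Lemma \ref{rad}. Since $S-g_0T^*T\ge0$ and $Y$ is separable, there is a bounded operator $B:Y\to\ell^2$ with $B^*B=S-g_0T^*T$. Identify $X=\ell^2$ with $\ell^2\times\ell^2\times\ell^2$ by interleaving coordinates, and define $A=(A_1,\dots,A_p)$ through
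$$
A^*w:=\left(\sqrt{g_0}\,Tw,\ \frac{Bw}{\sqrt2},\ -\frac{Bw}{\sqrt2}\right).
$$
Then $AA^*=S$, so $\|A\|=1$. Moreover $S=\omega^2I+(\nu^2-\omega^2)P$, where $\nu^2$ acts on each of the $p$ components of $Y$ and commutes with $\Pi_i$. By \eqref{proj} we get $A_iA_i^*=\omega^2+(\nu^2-\omega^2)/p$, whence
$$
\|A_i\|^2=\omega^2+\frac{1-\omega^2}{p}\le\frac{1+\ep}{p}.
$$
We choose any $\la^\dag\ne0$ with $T\la^\dag=0$. None of these objects depends on $\gamma$ or $\eta$.

Now fix $\gamma$ and $\eta$, and write $\sigma:=\sigma_\gamma$. A coordinatewise computation gives
$$
\R_\gamma^*(\xi)=\frac12\|\xi_+\|^2+\frac{\|\xi_-\|^2}{2(1+\gamma)}=\frac\sigma2\|\xi\|^2+\frac{1-\sigma}{2}\ip{\xi,|\xi|}.
$$
For $\xi=A^*w$ the contributions of $\pm Bw/\sqrt2$ to $\ip{\xi,|\xi|}$ cancel. Hence
$$
\R_\gamma^*(A^*w)=\sigma V(w)\quad\mbox{with}\quad g:=\frac{1-\sigma}{\sigma}\,g_0\in(0,g_0].
$$
Put $w_n:=\la_n-\la^\dag$ and $G_n:=\nabla V(w_n)$. Because $T\la^\dag=0$,
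\begin{align}\label{res}
Ax_n-y=\sigma\big(\nabla V(\la_n)-\nabla V(\la^\dag)\big)=\sigma G_n .
\end{align}
To compare the iteration with \eqref{ham}, we set
$$
c:=\frac{\sigma\eta}{p},\quad h_n:=\sqrt{\frac{c}{n+2}},\quad v_n:=\frac{w_n-w_{n-1}}{h_{n-1}},\quad \rho_n:=\frac{n}{\sqrt{(n+1)(n+2)}},
$$
and $N_i:=p\Pi_i-I$. Then \eqref{dual} becomes
\begin{align}\label{resc}
v_{n+1}=\rho_nv_n-h_n(G_n+N_{i_n}G_n),\qquad w_{n+1}=w_n+h_nv_{n+1}.
\end{align}
From $\sum_i\Pi_i=I$ and \eqref{proj} we have
\begin{align}\label{Ni}
\frac1p\sum_{i=1}^pN_i=0,\qquad \frac1p\sum_{i=1}^pN_i^2=(p-1)I,\qquad PN_iP=0 .
\end{align}

The state $z_n:=(w_n,v_n)$ never vanishes. Indeed, $z_0$ and $z_1$ are nonzero because $w_0=-\la^\dag\neq0$, and for $n\ge1$ the equation $z_{n+1}=0$ implies $z_n=0$ by \eqref{resc}. For the rest of the proof of Theorem \ref{main}, constants may depend on $p,\omega,b,\gamma,\eta$, but not on $n$ or on the sample path. For example,
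\begin{align}\label{step}
\|z_{n+1}-z_n\|\le Cn^{-1/2}\|z_n\|,\qquad n\ge1 .
\end{align}

\subsection{\bf Divergence}

We first transfer time averages from the flow to the iteration.

\begin{lemma}\label{avg}
Let $\Phi:(Y\times Y)\setminus\{0\}\to\mathbb R$ be positively homogeneous of degree zero and Lipschitz on the unit sphere. If $\liminf_{\tau\to\infty}\inf_{z\ne0}[\Phi]_\tau(z)\ge\phi$, then almost surely
$$
\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{\Phi(z_n)}{n}\ge\phi .
$$
\end{lemma}

\begin{proof}
Let $\phi'<\phi$. Fix an integer $K$ such that $[\Phi]_\tau\ge\phi'$ everywhere for $\tau:=2K\sqrt c$. Constants may now also depend on $K$, $\Phi$ and $\phi'$. Put $t_n:=2\sqrt{cn}$ and $\tau_n:=t_{n+1}-t_n=h_n+O(n^{-3/2})$. For $k\ge1$ let $n_k:=K^2k^2$ and $I_k:=\{n_k,\dots,n_{k+1}-1\}$. The set $I_k$ has $O(k)$ elements, and $\sum_{n\in I_k}\tau_n=\tau$.

On $I_k$ we compare $z_n$ with $\bar z_n:=\varphi_{t_n-t_{n_k}}(z_{n_k})$. By \eqref{step} we have $\|z_n\|\le C\|z_{n_k}\|$, and by conservation of energy $\|\bar z_n\|$ is comparable to $\|z_{n_k}\|$. From \eqref{resc} and the Lipschitz continuity of $H$,
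\begin{align*}
z_{n+1}&=z_n+\tau_nH(z_n)+\zeta_n+O(k^{-2}\|z_{n_k}\|),\qquad \zeta_n:=(0,-h_nN_{i_n}G_n),\\
\bar z_{n+1}&=\bar z_n+\tau_nH(\bar z_n)+O(k^{-2}\|z_{n_k}\|).
\end{align*}
Summing the difference and applying the discrete Gronwall inequality gives
$$
d_k:=\max_{n\in I_k}\frac{\|z_n-\bar z_n\|}{\|z_{n_k}\|}\le\frac Ck+C\max_{n\in I_k}\bigg\|\sum_{j=n_k}^n\frac{\zeta_j}{\|z_{n_k}\|}\bigg\| .
$$
By \eqref{Ni}, the last sum consists of $O(k)$ martingale differences of norm $O(1/k)$. Doob's inequality yields $\EE[d_k]\le Ck^{-1/2}$.

The function $\Phi$ is bounded and satisfies $|\Phi(z)-\Phi(\bar z)|\le C\|z-\bar z\|/\|\bar z\|$. In particular, $\sum_{n\in I_k}\tau_n\Phi(\bar z_n)$ is a Riemann sum for $\tau[\Phi]_\tau(z_{n_k})$ with error $O(1/k)$. Therefore
$$
\sum_{n\in I_k}\tau_n\big(\Phi(z_n)-\phi'\big)\ge-C(d_k+k^{-1}).
$$
Since $1/n=(cn_k)^{-1/2}\tau_n(1+O(1/k))$ on $I_k$, it follows that
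$$
\sum_{n\in I_k}\frac{\Phi(z_n)-\phi'}{n}\ge-C\left(\frac{d_k}{k}+\frac1{k^2}\right).
$$
The right hand side is almost surely summable, because $\sum_k\EE[d_k]/k<\infty$. An incomplete block contributes $O(1/k)$. Hence the partial sums of $\sum_n(\Phi(z_n)-\phi')/n$ are almost surely bounded below. Now let $\phi'\uparrow\phi$ along a sequence.
\end{proof}

\begin{lemma}\label{growth}
Almost surely, $\liminf_{n\to\infty}\log E(z_n)/\log n\ge r_*$.
\end{lemma}

\begin{proof}
Write $E_n:=E(z_n)$, and introduce the modified energy
$$
\tilde E_n:=E_n-\frac{h_{n-1}}2\ip{v_n,G_n}=\big(1+O(n^{-1/2})\big)E_n .
$$
By \eqref{resc},
\begin{align*}
\frac12\|v_{n+1}\|^2-\frac{\rho_n^2}2\|v_n\|^2&=-\frac{h_n}2\ip{G_n+N_{i_n}G_n,\,v_{n+1}+\rho_nv_n},\\
V(w_{n+1})-V(w_n)&=\frac{h_n}2\ip{G_n+G_{n+1},v_{n+1}}+e_n .
\end{align*}
Here $e_n$ is the error of the trapezoidal rule. The rule is exact for the linear part $S$ of $\nabla V$, and $\nabla V-S$ is $2g$-Lipschitz, so $|e_n|\le gh_n^2\|v_{n+1}\|^2$. Adding the two identities and using \eqref{resc} again, we find for $\Delta_n:=\tilde E_{n+1}-\tilde E_n$ that
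\begin{align*}
\Delta_n&=\frac{\rho_n^2-1}2\|v_n\|^2+\frac{h_n^2}2\|N_{i_n}G_n\|^2-h_n\Big\langle N_{i_n}G_n,\,\rho_nv_n-\frac{h_n}2G_n\Big\rangle\\
&\quad+\frac{h_{n-1}-\rho_nh_n}2\ip{v_n,G_n}+e_n .
\end{align*}
We have $\rho_n^2-1=-3/n+O(n^{-2})$ and $h_{n-1}-\rho_nh_n=O(n^{-3/2})$. Thus \eqref{Ni} and \eqref{step} give
\begin{align}\label{drift}
\EE[\Delta_n|\F_n]\ge\frac1n\left(\frac{c(p-1)}2\|G_n\|^2-\Big(\frac32+cg\Big)\|v_n\|^2\right)-Cn^{-3/2}E_n .
\end{align}
Since $PN_iP=0$ and $P^\perp\nabla V(w)=\omega^2a+g|Tw|$, we also have
$$
|\ip{N_iG_n,v_n}|\le p\big(\|P^\perp G_n\|\|v_n\|+\|G_n\|\|P^\perp v_n\|\big)\le C\sqrt{E_nL(z_n)} .
$$
Consequently
\begin{align}\label{var}
\Delta_n^2\le C_2n^{-1}E_nL(z_n)+Cn^{-2}E_n^2 .
\end{align}
In particular, there is a deterministic $n_*\ge2$ such that $\tilde E_n>0$ and $|\Delta_n|/\tilde E_n\le Cn^{-1/2}\le\frac12$ for $n\ge n_*$. Put $\ell_n:=\log\tilde E_{n+1}-\log\tilde E_n$. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain from \eqref{drift} and \eqref{var} that
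$$
\EE[\ell_n|\F_n]\ge\frac{\Phi(z_n)}n-Cn^{-3/2},\qquad n\ge n_*,
$$
where
$$
\Phi:=\frac1E\left(\frac{c(p-1)}2\|\nabla V\|^2-\Big(\frac32+cg\Big)\|v\|^2-C_2L\right).
$$
By Lemma \ref{means}, Lemma \ref{avg} applies to this function with
$$
\phi=\frac{c(p-1)}2(1-2\omega)^2-\frac32-cg\ \ge\ \frac{c(p-1)}2(1-4\omega)-\frac32\ \ge\ r_* ,
$$
where we used $g\le\omega^2/4$, $p\ge2$ and $4\omega\le\ep$.

The martingale differences $\ell_n-\EE[\ell_n|\F_n]$ are bounded by $Cn^{-1/2}$, and $\sum_n1/(n\log^2n)<\infty$. By the martingale convergence theorem and Kronecker's lemma, their sum over $n_*\le n\le N$ is almost surely $o(\log N)$. Summing the $\ell_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $r<r'<r_*$. By Lemma \ref{growth}, almost surely $E(z_n)\ge n^{r'}$ for all large $n$. By Lemmas \ref{means} and \ref{avg}, applied to $\|\nabla V\|^2/E$, almost surely $\sum_n\|G_n\|^2/(nE(z_n))=\infty$. Since $\|x_n-x^\dag\|\ge\sigma\|G_n\|$ by \eqref{res}, we conclude that
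$$
\sum_{n=1}^\infty n^{-1-r'}\|x_n-x^\dag\|^2=\infty\quad\mbox{almost surely}.
$$
This series converges on every path with $\|x_n-x^\dag\|^2=O(n^r)$, and it would have finite expectation if $\EE[\|x_n-x^\dag\|^2]=O(n^r)$. Both assertions follow.
\end{proof}

\begin{corollary}\label{cor}
Let $0<\mu_0<1$ and $p>1+6/\mu_0$. There are operators $A_i:\ell^2\to Y_i$ and $\la^\dag\in Y$ such that Algorithm \ref{alg1}, with $\eta_i=\mu_0/\|A_i\|^2$, $\R=\R_\gamma$ and exact data for $x^\dag=\nabla\R_\gamma^*(A^*\la^\dag)$, behaves as follows.
\begin{itemize}
\item[\emph{(i)}] If $\gamma=0$, then $\EE[\|x_n-x^\dag\|^2]=O(1/n)$.
\item[\emph{(ii)}] If $0<\gamma\le\infty$, then $\{x_n\}$ is unbounded, almost surely and in mean square.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\ep$ so small that $(1-\ep)\mu_0(p-1)>6(1+\ep)$. The step sizes have a common value $\eta\ge\mu_0p/(1+\ep)$, and $\sigma_\gamma\ge\frac12$. Hence $r_*>0$, which gives (ii). Part (i) is \cite[Lemma 2.4]{JL2024}, which provides this rate for the quadratic penalty whenever $\eta_i<1/\|A_i\|^2$ and \eqref{SC} holds.
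\end{proof}

In case (ii), by letting $n_\delta$ run slowly through a suitable subsequence, we obtain stopping indices with $n_\delta\to\infty$ and $\delta^2n_\delta\to0$ for which the mean square error tends to infinity, even for $y^\delta=y$.

\begin{remark}
Our operator $A$ is onto, so the divergence is not caused by ill-posedness. To obtain an example with non-closed range, replace each $A_i$ by its direct sum with a compact operator on $\ell^2$ of infinite rank and norm at most $p^{-1/2}$, and extend $\la^\dag$ by zero. The operator norms and the errors do not change.
\end{remark}

\begin{remark}\label{matrices}
For matrices, block step sizes admit no error bound that depends only on $p$, $\mu$, the step sizes and $\|\la^\dag\|$. Indeed, in Corollary \ref{cor}(ii), keep $\eta_i$ and $\la^\dag$ and replace $A_i$ by $Q_kA_iF_k$, where $F_k$ projects onto the first $k$ coordinates and $Q_k$ are finite rank orthogonal projections increasing to the identity of $Z$. The norms do not increase, and the operators and their adjoints converge strongly as $k\to\infty$. So $x^\dag$ and, for fixed $n$, the iterate $x_n$ converge along each of the $p^n$ sample paths. The mean square error is therefore unbounded in $(k,n)$.
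\end{remark}

\subsection{\bf Sharpness}\label{sharp}

We return to general $X$, $A_i$, $\R$ and $\eta_i$, and put
$$
\kappa:=\frac1{2\mu}\sup_{\|x\|\le1}\sum_{i=1}^p\eta_i\|A_ix\|^2\le\frac{\|A\|^2}{2\mu}\max_i\eta_i .
$$
Multiplying the $i$th equation by $\sqrt{\eta_i}$ and dividing $\la_i^\dag$ by $\sqrt{\eta_i}$, we may assume in all remaining proofs that $\eta_i=1$. This changes neither $x_n^\delta$ nor $\kappa$.

Strong convexity implies that $\nabla\R^*:X^*\to X$ is $1/(2\mu)$-Lipschitz \cite[Corollary 3.5.11]{Z2002} and that
\begin{align}\label{breg}
\R(x)+\R^*(\xi)-\ip{\xi,x}\ge\mu\|x-\nabla\R^*(\xi)\|^2 .
\end{align}
Under \eqref{SC}, the function
$$
D(w):=\R(x^\dag)+\R^*(A^*(\la^\dag+w))-\ip{\la^\dag+w,y}
$$
is therefore convex on $Y$, has a $\kappa$-Lipschitz gradient, and satisfies $D(0)=0$ and $\nabla D(0)=0$. For $w_n:=\la_n^\delta-\la^\dag$ we have
\begin{align}\label{Derr}
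\nabla D(w_n)=Ax_n^\delta-y,\qquad D(w_n)\ge\mu\|x_n^\delta-x^\dag\|^2 .
\end{align}
Every convex function with $\kappa$-Lipschitz gradient on a Hilbert space satisfies
\begin{align}\label{smooth}
\frac{\|\nabla D(w')-\nabla D(w)\|^2}{2\kappa}\le D(w')-D(w)-\ip{\nabla D(w),w'-w}\le\frac\kappa2\|w'-w\|^2;
\end{align}
see \cite[Theorem 18.15]{BC2017}. In particular,
\begin{align}\label{coco}
\|\nabla D(w)\|^2\le2\kappa D(w),\qquad \ip{w,\nabla D(w)}\ge D(w)+\frac{\|\nabla D(w)\|^2}{2\kappa}.
\end{align}
The next proof uses a Lyapunov function of the kind employed in \cite{ACR2019} for subcritical damping.

\begin{proposition}\label{upper}
Assume \eqref{SC}. Algorithm \ref{alg1} with exact data satisfies
$$
\EE[\|x_n-x^\dag\|^2]=O\big(n^{(\max\{\kappa,1\}-3)/2}\big).
$$
\end{proposition}

\begin{proof}
Since \eqref{coco} remains true when $\kappa$ is increased, we may assume $\kappa\ge1$. Put $s:=(\kappa-1)/4$, $\theta:=1+s\le\kappa$, $q_n:=w_n-w_{n-1}$, $D_n:=D(w_n)$, and
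$$
U_n:=\theta w_{n-1}+(n+1)q_n,\qquad K_n:=\|U_n\|^2+s\theta\|w_{n-1}\|^2 .
$$
Then $U_n+sq_n=\theta w_n+nq_n$, and \eqref{dual} gives $U_{n+1}=U_n+sq_n-\Pi_{i_n}\nabla D(w_n)$. Using $\ip{q_n,\nabla D(w_n)}\ge D_n-D_{n-1}$, \eqref{coco} and $2\theta-\kappa=1-2s$, we get
\begin{align*}
\EE[\|U_{n+1}\|^2|\F_n]&=\|U_n+sq_n\|^2-\frac2p\ip{\theta w_n+nq_n,\nabla D(w_n)}+\frac1p\|\nabla D(w_n)\|^2\\
&\le\|U_n+sq_n\|^2-\frac2p(n+1-2s)D_n+\frac{2n}pD_{n-1}.
\end{align*}
Moreover,
\begin{align*}
\|U_n+sq_n\|^2+s\theta\|w_n\|^2&=K_n+4s\theta\ip{w_{n-1},q_n}+s(2n+2+s+\theta)\|q_n\|^2\\
&\le K_n+\frac{2s}{n+1}\|U_n\|^2+s(s+\theta)\|q_n\|^2,
\end{align*}
and $s(n+1)^2\|q_n\|^2\le2\theta K_n$. Hence, for $n\ge4s+1$, the quantity $W_n:=K_n+\frac2p(n-2s)D_{n-1}$ satisfies
$$
\EE[W_{n+1}]\le\Big(1+\frac{2s}n+\frac C{n^2}\Big)\EE[W_n].
$$
Thus $\EE[W_n]=O(n^{2s})$ and $\EE[D_n]=O(n^{2s-1})$. Now use \eqref{Derr}.
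\end{proof}

In Theorem \ref{main} we have $\kappa=\eta$. For fixed $\eta$, letting $p\to\infty$, $\ep\to0$ and $\gamma\to0$ gives $r_*\to(\kappa-3)/2$, while $\eta\|A_i\|^2\to0$. So for every $\kappa\ge1$ the exponent in Proposition \ref{upper} is the best one that is independent of $p$, and it remains so if the numbers $\eta_i\|A_i\|^2/\mu$ are required to be below any fixed positive constant. In particular, the condition $\kappa<3$ for convergence cannot be replaced by $\kappa<\kappa_0$ with $\kappa_0>3$.

\section{\bf Extension}\label{sect3}

The growth in \eqref{drift} comes from the variance of independent sampling. If every equation is used once per sweep, the leading sampling errors cancel. This cancellation is the basis of the theory of random reshuffling; see \cite{GOP2021}, and \cite{QMM2024} for constant momentum. We show that here it restores block step sizes.

\begin{algorithm}\label{alg2}
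Proceed as in Algorithm \ref{alg1}, but let $(i_{kp},\dots,i_{kp+p-1})$, $k\ge0$, be independent, uniformly distributed permutations of $\{1,\dots,p\}$.
\end{algorithm}

\begin{theorem}\label{RR}
Consider Algorithm \ref{alg2} with $\kappa\le p$, which holds in particular if $\eta_i\le2\mu/\|A_i\|^2$ for all $i$. Let $\bar\eta:=\max_i\eta_i$.
\begin{itemize}
\item[\emph{(i)}] Under \eqref{SC}, there is a constant $C_p$ depending only on $p$ such that
$$
\EE[\|x_n^\delta-x^\dag\|^2]\le\frac{C_p}\mu\left(\frac1{n+1}\sum_{i=1}^p\frac{\|\la_i^\dag\|^2}{\eta_i}+\bar\eta(n+1)\delta^2\right),\qquad n\ge0 .
$$
In particular, the mean square error is $O(\delta)$ for $n_\delta\sim\delta^{-1}$.
\item[\emph{(ii)}] Without a source condition, $\EE[\|x_{n_\delta}^\delta-x^\dag\|^2]\to0$ as $\delta\to0$ whenever $n_\delta\to\infty$ and $\delta^2n_\delta\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
We normalize $\eta_i=1$, which multiplies the noise level by at most $\bar\eta^{1/2}$.

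(i) We use the notation of Subsection \ref{sharp}, and $C$ denotes constants depending only on $p$. Put $G(w):=\nabla D(w)+y-y^\delta$. As in \cite{JL2024}, let
$$
u_n:=w_n+n(w_n-w_{n-1}),\qquad W_n:=\|u_n\|^2+\frac{2n}pD(w_{n-1}).
$$
Then $u_0=w_0=-\la^\dag$, and \eqref{dual} reads
\begin{align}\label{uw}
u_{k+1}=u_k-\Pi_{i_k}G(w_k),\qquad (k+2)w_{k+1}=(k+1)w_k+u_{k+1}.
\end{align}
Since $\|G(w)\|\le p\|w\|+\delta$ and $D(w)\le\frac p2\|w\|^2$, we have
\begin{align}\label{first}
\|u_k\|^2+\|w_k\|^2+D(w_k)\le C(\|\la^\dag\|^2+\delta^2),\qquad 0\le k\le p .
\end{align}

Fix a positive multiple $n$ of $p$. Set $\Gamma_n:=(W_n+\|w_n\|^2+n\delta^2)^{1/2}$, and write $\mathcal O(n^{-t})$ for vectors of norm at most $C\Gamma_nn^{-t}$. For $n\le k\le n+p$, let $\bar u_k,\bar w_k$ be generated from $(u_n,w_n)$ by \eqref{uw} with $\Pi_{i_k}$ replaced by $p^{-1}I$. These vectors are $\F_n$-measurable. Put $\bar w_{n-1}:=w_{n-1}$ and define $\bar W_k$ accordingly.

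We have $w_n-w_{n-1}=(u_n-w_n)/n=\mathcal O(n^{-1})$. By \eqref{coco}, $\nabla D(w_{n-1})=\mathcal O(n^{-1/2})$, and also $y-y^\delta=\mathcal O(n^{-1/2})$. Induction over the $p$ steps of the sweep now gives
\begin{align}\label{sizes}
G(w_k)=\mathcal O(n^{-1/2}),\qquad u_k-u_n=\mathcal O(n^{-1/2}),\qquad w_k-w_n=\mathcal O(n^{-1}),
\end{align}
and the same bounds for $\bar u_k,\bar w_k$. Hence
$$
w_k-\bar w_k=\frac1{k+1}\sum_{j=n}^k(u_j-\bar u_j)=\mathcal O(n^{-3/2}),
$$
and therefore
$$
u_k-\bar u_k=-\sum_{j=n}^{k-1}\big(\Pi_{i_j}-p^{-1}I\big)G(\bar w_j)+\mathcal O(n^{-3/2}).
$$
Given $\F_n$, each $i_j$ is uniformly distributed, so the last sum has conditional mean zero. Thus
$$
\EE[u_k-\bar u_k|\F_n]=\mathcal O(n^{-3/2}),\qquad \EE[w_k-\bar w_k|\F_n]=\mathcal O(n^{-5/2}).
$$
For $k=n+p$ the operators $\Pi_{i_j}-p^{-1}I$ add up to zero. We may then replace $G(\bar w_j)$ by $G(\bar w_j)-G(w_n)$, which gives $u_{n+p}-\bar u_{n+p}=\mathcal O(n^{-1})$. Expanding $\|u_{n+p}\|^2$ around $\bar u_{n+p}$, and using the upper bound in \eqref{smooth} at $\bar w_{n+p-1}$, we obtain
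\begin{align}\label{comp}
\EE[W_{n+p}|\F_n]\le\bar W_{n+p}+Cn^{-3/2}\Gamma_n^2 .
\end{align}

For the barred sequence, convexity and \eqref{coco} give
$$
\ip{\bar u_k,\nabla D(\bar w_k)}\ge(k+1)D(\bar w_k)-kD(\bar w_{k-1})+\frac1{2\kappa}\|\nabla D(\bar w_k)\|^2 .
$$
Since $\kappa\le p$, it follows that
$$
\bar W_{k+1}-\bar W_k\le\frac{\|G(\bar w_k)\|^2}{p^2}-\frac{\|\nabla D(\bar w_k)\|^2}{p\kappa}+\frac{2\delta}p\|\bar u_k\|\le C\delta\Gamma_n .
$$
As $\bar W_n=W_n$, estimate \eqref{comp} yields
$$
\EE[W_{n+p}|\F_n]\le W_n+C\delta\Gamma_n+Cn^{-3/2}\Gamma_n^2 .
$$
Furthermore, $(n+p+1)w_{n+p}=(n+1)w_n+pu_n+\mathcal O(n^{-1/2})$ by \eqref{uw} and \eqref{sizes}. Hence
$$
\|w_{n+p}\|^2\le\frac{(n+1)\|w_n\|^2+pW_n}{n+p+1}+Cn^{-3/2}\Gamma_n^2 .
$$
Let $M_n\ge0$ be defined by $M_n^2:=\max\{\EE[W_n],\EE[\|w_n\|^2]\}+n\delta^2$, so that $\EE[\Gamma_n^2]\le2M_n^2$. The last two inequalities give $M_{n+p}^2\le(1+Cn^{-3/2})M_n^2+C\delta M_n$, and so
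$$
M_{n+p}\le(1+Cn^{-3/2})M_n+C\delta .
$$
Since $\sum_nn^{-3/2}<\infty$, this and \eqref{first} imply $M_n\le C(\|\la^\dag\|+n\delta)$. Finally, the upper bound in \eqref{smooth} at $w_{n-1}$ and \eqref{sizes} give $D(w_k)\le C\Gamma_n^2/n$ for $n\le k<n+p$. Together with \eqref{first} and \eqref{Derr}, this proves (i).

(ii) We approximate $x^\dag$ by elements that satisfy the source condition. The function $d(\la):=\R^*(A^*\la)-\ip{\la,y}$ has infimum $d_*\ge-\R(x^\dag)$. For $n\ge1$ let $\hat\la_n$ minimize $d(\la)+\|\la\|^2/(2n)$. The minimal values tend to $d_*$, so $d(\hat\la_n)\to d_*$ and $\|\hat\la_n\|^2/n\to0$. Put $\hat x_n:=\nabla\R^*(A^*\hat\la_n)$. Then
$$
A\hat x_n-y=-\hat\la_n/n,\qquad \R(\hat x_n)=-d(\hat\la_n)-\|\hat\la_n\|^2/n\le-d_*\le\R(x^\dag).
$$
For $k\ge n$, inequality \eqref{breg} gives
$$
\mu\|\hat x_k-\hat x_n\|^2\le\R(\hat x_k)+d(\hat\la_n)-\ip{\hat\la_n,A\hat x_k-y}\le d(\hat\la_n)-d_*+\frac{\|\hat\la_n\|}{\sqrt n}\frac{\|\hat\la_k\|}{\sqrt k}.
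$$
So $\{\hat x_n\}$ is a Cauchy sequence. Its limit solves \eqref{sys} and, by lower semi-continuity, has penalty at most $\R(x^\dag)$. Hence $\hat x_n\to x^\dag$.

Now regard $y^\delta$ as noisy data for $A\hat x_n$, with noise level $\delta+\|\hat\la_n\|/n$. Part (i) gives
$$
\EE[\|x_n^\delta-\hat x_n\|^2]\le\frac C\mu\left(\frac{\|\hat\la_n\|^2}n+n\delta^2\right).
$$
Taking $n=n_\delta$ completes the proof.
\end{proof}

\begin{remark}
The proof of (ii) uses only the form of the estimate in (i). Applied to \cite[Theorem 3.2]{JL2024}, it gives the convergence of Algorithm \ref{alg1} for $\eta_i<2\mu/\|A\|^2$ that is anticipated in \cite[Remark 3.1]{JL2024}. By Corollary \ref{cor}, that statement is false for block step sizes.
\end{remark}

\section{\bf Conclusion}\label{sect4}

The two step size conditions in \cite{JL2024} reflect a real difference. Under independent sampling, an arbitrarily weak non-quadratic term in the penalty can reduce the admissible step size by a factor of order $p$. On the same systems, and with the same block step sizes, random reshuffling gives a convergent regularization method.

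Our example uses infinite-dimensional data spaces and a continuous spectrum. For matrices we have shown only that the error can become arbitrarily large as the dimension grows (Remark \ref{matrices}). We do not know whether small block step sizes can lead to divergence for a fixed compact operator, or for the entropy penalty. We have also not determined how the constant in Theorem \ref{RR} must depend on $p$.

\begin{thebibliography}{99}

\bibitem{AR2020} M. Assran and M. Rabbat, \emph{On the convergence of Nesterov's accelerated gradient method in stochastic settings}, International Conference on Machine Learning, 2020.

\bibitem{ACR2019} H. Attouch, Z. Chbani and H. Riahi, \emph{Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$}, ESAIM Control Optim. Calc. Var. 25 (2019), Article 2.

\bibitem{BC2017} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

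\bibitem{GFJ2015} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, European Control Conference, 2015.

\bibitem{GTD2023} B. Goujaud, A. Taylor and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291, 2023.

\bibitem{GJ2026} R. Gu and Q. Jin, \emph{On a posteriori stopping rules of adaptive stochastic heavy ball method for ill-posed problems}, arXiv:2605.13144, 2026.

\bibitem{GOP2021} M. G\"urb\"uzbalaban, A. Ozdaglar and P. A. Parrilo, \emph{Why random reshuffling beats stochastic gradient descent}, Math. Program. 186 (2021), 49--84.

\bibitem{JL2024} Q. Jin and Y. Liu, \emph{Convergence analysis of a stochastic heavy-ball method for linear ill-posed problems}, arXiv:2406.16814, 2024.

\bibitem{JLZ2023} Q. Jin, X. Lu and L. Zhang, \emph{Stochastic mirror descent method for linear ill-posed problems in Banach spaces}, Inverse Problems 39 (2023), 065010.

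\bibitem{K2012} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{KK2007} A. Komech and A. Komech, \emph{Global attractor for a nonlinear oscillator coupled to the Klein--Gordon field}, Arch. Ration. Mech. Anal. 185 (2007), 105--142.

\bibitem{LRP2016} L. Lessard, B. Recht and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. 26 (2016), 57--95.

\bibitem{P1964} B. T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. 4 (1964), 1--17.

\bibitem{QMM2024} J. Qiu, B. Ma and A. Milzarek, \emph{Random reshuffling with momentum: complexity bounds and last-iterate convergence}, arXiv:2404.18452, 2024.

\bibitem{SGD2021} O. Sebbouh, R. M. Gower and A. Defazio, \emph{Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball}, Conference on Learning Theory, 2021.

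\bibitem{SW1999} A. Soffer and M. I. Weinstein, \emph{Resonances, radiation damping and instability in Hamiltonian nonlinear wave equations}, Invent. Math. 136 (1999), 9--74.

\bibitem{Z2002} C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, 2002.

\end{thebibliography}

\end{document}
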